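\documentclass{svproc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage{cleveref}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\E}{\mathcal{E}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\dt}{\delta t}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}

\begin{document}
\mainmatter
\title{Level-independent convergence of linear MGRIT V-cycles: A necessary and sufficient condition for dissipative problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Level-independent convergence of linear MGRIT V-cycles}
\institute{}
\maketitle

\begin{abstract}
Multigrid-reduction-in-time (MGRIT) has a tight two-level convergence theory, but that theory does not say which problems a full V-cycle solves efficiently. This paper answers the question for $u'+Lu=f$, where $L$ is any time-independent matrix with $\Real\langle Lu,u\rangle\geq0$, diagonalizable or not. All levels use the same coarsening factor and the same L-stable Runge--Kutta scheme, which must damp every nonzero frequency. Error is measured in the maximum norm in time, relative to the $\ell^1$-norm of the initial residual. The answer depends on one number, the Ritt constant $Q=1+\max_{n\leq N}n\|\Phi^n-\Phi^{n-1}\|$ of the fine-grid time-stepping operator over $N$ time points. For a family of problems, some fixed number of relaxation sweeps gives convergence independent of the meshes and of the number of levels if and only if $Q$ is bounded. For schemes of odd order $q$, the number of sweeps needed to halve the error in a fixed number of cycles is $Q^{1+1/q}$, up to constant factors. It follows that such V-cycles can be scalable for a convergent dissipative discretization of a PDE only if the PDE generates an analytic semigroup. The theory is applied to damped waves and to advection(-diffusion) with outflow or recirculation.
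\end{abstract}

\section{Background}\label{sec:background}

Parareal \cite{LMT} and multigrid-reduction-in-time (MGRIT) \cite{FFKMS} replace sequential time stepping by an iteration that couples parallel fine-grid steps with corrections from coarser time grids. For two levels and linear problems, their convergence is well understood. Eigenvalue bounds were derived in \cite{GV,DKPS,FS}, and \cite{S19} gave tight norm bounds that need no eigenvectors.

Our starting point is the paper of Southworth, Mitchell, Hessenthaler and Danieli \cite{SMHD}, which simplifies this theory and tests it on waves and advection. It raises three issues that two-level theory does not resolve. First, it argues heuristically that multilevel cycles can fail where the two-level method converges, even for backward Euler. Second, it finds eigenvalue bounds accurate for a recirculating flow but misleading for flows that leave the domain. Third, it attributes the difficulty of hyperbolic equations to their discretization, and sets aside whether a more favorable discretization would still approximate the equation.

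The closest earlier multilevel work is that of Hessenthaler et al.\ \cite{HSNRFS}. They derive the error propagators of V- and F-cycles and bound them mode by mode for simultaneously diagonalizable operators. Evaluated numerically, their bounds indicate level-independent convergence for diffusion and deterioration for waves. Three-level methods are analyzed in \cite{FGK,ZX}, and the contrast between parabolic and hyperbolic problems is discussed in \cite{Rup,GWZ}. To our knowledge, none of this work gives a necessary and sufficient condition that is uniform in the number of levels.

\Cref{sec:multi} gives such a condition for time-independent dissipative problems and rediscretized V-cycles with a strictly damping L-stable scheme. It involves only the fine-grid operator. For schemes of odd order it also gives, up to constants, the amount of relaxation that each individual problem requires. \Cref{sec:practice} shows that the obstruction lies in the PDE itself, and works out the bounds for the wave and advection(-diffusion) equations. The longer proofs are in \Cref{sec:proofs}.

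\section{Multilevel convergence}\label{sec:multi}

\subsection{A linear algebra framework}\label{sec:framework}

Consider $u'+Lu=f$ on a finite-dimensional complex inner-product space, with $N$ time points and step size $\dt$. The inner product may be given by a mass matrix or an energy. Set $Z=\dt L$ and $T=N\dt$. Let $R(z)$ be the stability function of a Runge--Kutta scheme, a real rational function approximating $e^{-z}$ with exact order $q\geq1$.

\begin{assumption}\label{ass}
The operator $L$ is accretive, that is, $\Real\langle Lu,u\rangle\geq0$ for all $u$. The scheme is L-stable and strictly damping, that is, $R(\infty)=0$ and $|R(z)|<1$ for all $z\neq0$ with $\Real z\geq0$.
\end{assumption}

Backward Euler, the Radau IIA methods, and the usual L-stable SDIRK2 and SDIRK3 schemes satisfy this assumption. Let $s+1$ be the order to which $1-|R(\iu y)|$ vanishes at $y=0$. Then $s$ is odd and $s\geq q$. If $q$ is odd, the leading error term of $\log R(\iu y)$ is real, so $s=q$.

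Fix a coarsening factor $k\geq2$. Level $\ell$ has $\lceil N/k^\ell\rceil$ points and the operators
\[
\Phi_\ell=R(k^\ell Z),\qquad A_\ell=I-\Phi_\ell S,
\]
where $(S\mathbf u)_n=u_{n-1}$ and entries with negative index are zero. The coarsest level $m$ is the first with at most $k$ points, and it is solved exactly. Write $\Phi=\Phi_0$ and $A=A_0$. By von Neumann's inequality,
\begin{equation}\label{eq:vN}
\|g(Z)\|\leq\sup_{\Real z\geq0}|g(z)|
\end{equation}
for every rational $g$ that is bounded on the right half plane. In particular, $\|\Phi_\ell\|\leq1$.

On level $\ell<m$, the V-cycle performs one F-relaxation and then $\nu\geq0$ CF-relaxations. It injects the residual to level $\ell+1$, applies itself there with zero initial guess, adds the correction at the C-points, and ends with an F-relaxation. Thus $\nu=0$ is multilevel Parareal and $\nu=1$ is FCF-relaxation. General $\nu$ was considered in \cite{GKZ,HSNRFS}. One cycle costs $O((\nu+1)N)$ time steps, of which $O((\nu+1)\log N)$ are sequential.

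Let $M_\ell$ be the resulting approximation of $A_\ell^{-1}$, and let $\E_\ell=I-M_\ell A_\ell$. Let $J_\ell$ denote injection and $P_\ell$ ideal interpolation, $(P_\ell\mathbf u)_{kj+i}=\Phi_\ell^iu_j$ for $0\leq i<k$. Relaxation maps an error $\mathbf e$ to $P_\ell(\Phi_\ell^kS)^\nu J_\ell\mathbf e$, and the Schur complement of $A_\ell$ is $I-\Phi_\ell^kS$. Hence (compare \cite[Section 3]{HSNRFS})
\begin{equation}\label{eq:Erec}
\E_\ell=P_\ell\Big(\E_{\ell+1}+M_{\ell+1}(\Phi_\ell^k-\Phi_{\ell+1})S\Big)(\Phi_\ell^kS)^\nu J_\ell,\qquad \E_m=0 .
\end{equation}
Following the cycle from a zero initial guess also gives, for $0\leq i<k$,
\begin{equation}\label{eq:Mrec}
\begin{split}
(M_\ell\mathbf g)_{kj+i}&=\sum_{t=0}^{k\nu+i-1}\Phi_\ell^t\,g_{kj+i-t}+\Phi_\ell^i\,(M_{\ell+1}\tilde{\mathbf g})_j,\\
\tilde g_j&=\sum_{t=k\nu}^{k\nu+k-1}\Phi_\ell^t\,g_{kj-t}.
\end{split}
\end{equation}
Write $M=M_0$ and $\E=\E_0$.

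We measure convergence in the norms in which time stepping is stable. Let $\varepsilon_p$ be the least constant such that the error after $p$ cycles and the initial residual always satisfy
\begin{equation}\label{eq:eps}
\max_n\|e_n^{(p)}\|\leq\varepsilon_p\sum_n\|r_n^{(0)}\| .
\end{equation}
Equivalently, $\varepsilon_p$ is the largest norm of a block of $\E^pA^{-1}$. We have $\varepsilon_0=1$. Since $\|\E^p\|_2\leq2N\varepsilon_p$, geometric decay of $\varepsilon_p$ gives the same rate in the $\ell^2$-norm, with a larger prefactor. We write $\|\cdot\|_\infty$ for the operator norm induced by $\max_n\|u_n\|$.

Unless stated otherwise, $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on $R$ and $k$. They do not depend on $L$, its dimension, $\dt$, $N$, $\nu$ or $p$.

\subsection{Convergence and the Ritt constant}\label{sec:ritt}

\begin{definition}[Ritt constant]
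The Ritt constant of $\Phi$ over $N$ time points is
\[
Q=1+\max_{1\leq n\leq N}n\,\|\Phi^n-\Phi^{n-1}\| .
\]
\end{definition}

Power-bounded operators for which this quantity stays bounded as $N\to\infty$ are called Ritt operators. They are the discrete counterpart of analytic semigroups \cite{NZ,Lyu}. Since $\|\Phi^n-\Phi^{n-1}\|$ is nonincreasing in $n$, taking $n=1,2,4,\dots$ determines $Q$ within a factor of two.

\begin{theorem}[Necessary and sufficient conditions]\label{th:main}
Under Assumption~\ref{ass}, the following hold for all $\nu\geq0$ and $p\geq1$.
\begin{enumerate}
\item[(i)] The V-cycle satisfies
\begin{equation}\label{eq:upper}
\varepsilon_p\leq\left(\frac{C\,Q^{q+1}}{(\nu+1)^q}\right)^{p}.
\end{equation}
\item[(ii)] If $\varepsilon_p\leq1/2$, then
\begin{align}
Q&\leq C^p\,(\nu+1)^{\frac{s+(p-1)(s-q)}{s+1}},\label{eq:lower1}\\
Q&\leq C\,(\nu+1)^{\frac{s}{s+1}}\sum_{j=0}^{p-1}\|\E^j\|_\infty.\label{eq:lower2}
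\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
See \Cref{sec:proofs}.
\end{proof}

For odd order, \eqref{eq:upper} and \eqref{eq:lower1} involve the same combination of $Q$ and $\nu$.

\begin{corollary}[Tight bounds for odd order]\label{cor:tight}
Let Assumption~\ref{ass} hold with $q$ odd, and let $\nu_p$ be the least $\nu$ for which $\varepsilon_p\leq1/2$. Then
\[
C^{-p}\,Q^{1+1/q}\leq\nu_p+1\leq C\,Q^{1+1/q}.
\]
Moreover, $\nu+1\geq C\,Q^{1+1/q}$ implies $\varepsilon_p\leq2^{-p}$ for all $p$.
\end{corollary}
\begin{proof}
Use \eqref{eq:upper}, and \eqref{eq:lower1} with $s=q$.
\end{proof}

So the relaxation needed by a backward Euler V-cycle grows like $Q^2$, and that needed by SDIRK3 like $Q^{4/3}$. Inequality \eqref{eq:lower2} describes what happens with less relaxation. For fixed $\nu$, either the number of cycles is at least proportional to $Q$, or the iteration amplifies some errors by a large factor on the way.

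\subsection{A resolvent form for $Q$}\label{sec:resolvent}

For real $y$ and complex $z$, define
\[
d(y)=\smin(Z-\iu yI),\qquad |z|_*=\min\{1,|z|\}.
\]

\begin{proposition}\label{prop:res}
Under Assumption~\ref{ass}, $Q\asymp\widehat Q$, where
\begin{equation}\label{eq:Qhat}
\widehat Q=1+\sup_{y\in\mathbb R}\frac{|y|_*}{d(y)+|y|_*^{s+1}+1/N}.
\end{equation}
\end{proposition}
\begin{proof}
See \Cref{sec:proofs}.
\end{proof}

The denominator in \eqref{eq:Qhat} adds the three ways in which an oscillation of frequency $y$ can end. The spatial operator removes it, the scheme damps it, or the time interval runs out. For normal $Z$, the number $d(y)$ is the distance from $\iu y$ to the spectrum. For nonnormal $Z$ it can be far smaller. As in the stability theory of the method of lines \cite{RT}, the resolvent then takes the place of the eigenvalues.

Consider a family of problems $(L,\dt,N)$ with $R$ and $k$ fixed. We call the V-cycle \emph{scalable} for the family if there are $\nu$, $B$ and $\rho<1$ such that $\varepsilon_p\leq B\rho^p$ for every $p$ and every member.

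\begin{corollary}[Scalability]\label{cor:scal}
For a family satisfying Assumption~\ref{ass}, with a scheme of any order, the following are equivalent.
\begin{enumerate}
\item[(a)] The V-cycle is scalable.
\item[(b)] The Ritt constants $Q$ are bounded.
\item[(c)] There is $\gamma>0$ such that every member satisfies
\[
\smin(L-\iu\omega I)+\dt^{\,s}|\omega|^{s+1}+1/T\geq\gamma|\omega|\qquad\text{for } \omega\in\mathbb R,\ |\omega|\leq1/\dt .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
If (a) holds, fix $p$ with $B\rho^p\leq1/2$. Then \eqref{eq:lower1} gives (b). If (b) holds, \eqref{eq:upper} gives (a) for large $\nu$. The equivalence of (b) and (c) is \Cref{prop:res} with $y=\dt\,\omega$, since frequencies $|y|\geq1$ contribute at most one to the supremum.
\end{proof}

\subsection{What makes the V-cycle fail}\label{sec:why}

By \Cref{prop:res}, $Q$ measures the largest angle through which an oscillation turns during its lifetime. To follow an oscillation through $Q$ radians with bounded error, a scheme of order $q$ needs about $Q^{1/q}$ steps per radian, hence $Q^{1+1/q}$ steps in all. \Cref{cor:tight} says that the relaxation on some level must span this many steps, and that no more is needed.

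A two-level analysis does not show this cost, because its coarse solve runs sequentially through the whole interval. A V-cycle passes information to coarser and coarser levels, and eventually reaches one that damps the oscillation. The approximate inverse $M$ therefore obeys a smoothing estimate of parabolic type, whatever $L$ is (\Cref{lem:scalar}). If a few cycles reproduce $A^{-1}$, then $A^{-1}$ inherits that estimate. This is the idea behind part (ii) of \Cref{th:main}.

In the worst case $Q\asymp N^{s/(s+1)}$, which is attained when $Z$ has an eigenvalue $\iu y$ with $|y|\asymp N^{-1/(s+1)}$. For odd $q$ we then have $\nu_1+1\asymp N$, so the cycle is no faster than sequential time stepping. This confirms the suggestion in \cite{SMHD} that small imaginary eigenvalues defeat multilevel backward Euler.

\section{The bounds in practice}\label{sec:practice}

\subsection{Convergence and the continuous problem}\label{sec:pde}

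If $L$ is symmetric positive definite, then $d(y)\geq|y|$ and $\widehat Q\leq2$. One might therefore hope to make a hyperbolic equation tractable by choosing a discretization with better spectral properties. The next result rules this out.

\begin{corollary}[Scalability implies analyticity]\label{cor:pde}
Let $-\mathcal L$ generate a contraction semigroup on a Hilbert space $H$. Let $L_h$ be accretive operators on finite-dimensional subspaces $H_h$, with orthogonal projections $\Pi_h$. Suppose the discretization converges, in the sense that for all $g\in H$,
\[
\Pi_hg\to g,\qquad (I+L_h)^{-1}\Pi_hg\to(I+\mathcal L)^{-1}g\qquad\text{as } h\to0 .
\]
Let $\dt\to0$ as $h\to0$, with $T$ fixed, and let the scheme satisfy Assumption~\ref{ass}. If the V-cycle is scalable for this family, then the semigroup $e^{-t\mathcal L}$ is analytic.
\end{corollary}
\begin{proof}
For $u$ in the domain of $\mathcal L$, set $u_h=(I+L_h)^{-1}\Pi_h(I+\mathcal L)u$. Then $u_h\to u$ and $L_hu_h\to\mathcal Lu$. For fixed $\omega$, passing to the limit in \Cref{cor:scal}(c) gives
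\[
\|(\mathcal L-\iu\omega)u\|\geq(\gamma|\omega|-1/T)\|u\| .
\]
The spectrum of $\mathcal L$ lies in the closed right half plane, and its boundary points are approximate eigenvalues. So for large $|\omega|$ the operator $\mathcal L-\iu\omega$ is invertible, with $\|(\mathcal L-\iu\omega)^{-1}\|\leq2/(\gamma|\omega|)$. For the generator of a strongly continuous semigroup, such a bound implies analyticity \cite[Section 3.7]{ABHN}.
\end{proof}

The wave and advection equations do not generate analytic semigroups. Hence no convergent accretive discretization of them, by least squares or otherwise, makes this V-cycle scalable. In the other direction, suppose $|\Imag\langle L_hu,u\rangle|\leq\tau\Real\langle L_hu,u\rangle$ with $\tau$ independent of $h$, as for Galerkin discretizations of a sectorial form. Then $|\omega|\leq(1+\tau)\smin(L_h-\iu\omega I)$, and the V-cycle is scalable. \Cref{cor:pde} is similar in spirit to the Beurling--Kato theorems, which detect analyticity from a norm bound on a function of the semigroup \cite{Kato,BGT}.

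\subsection{Test case: Damped and undamped waves}\label{sec:wave}

Consider $u_{tt}+Du_t+G^2u=0$, where $G^2$ is any symmetric positive definite discretization of the spatial operator. The damping $D$ is symmetric, with $aI\leq D\leq\kappa aI$ for some $a\geq0$ and $\kappa\geq1$. It need not commute with $G$. In the energy variables $(Gu,u_t)$,
\[
L=\begin{bmatrix}0&-G\\ G&D\end{bmatrix}.
\]

\begin{proposition}\label{prop:wave}
Let the scheme satisfy Assumption~\ref{ass} with $q$ odd, and set $\beta=\min\{1,a\dt+1/N\}$. Then $\nu_1+1\leq C/\beta$. If $\dt\,G$ has an eigenvalue in $[\frac12\beta^{1/(q+1)},\beta^{1/(q+1)}]$, then also $\nu_1+1\geq c\,\kappa^{-1-1/q}/\beta$.
\end{proposition}
\begin{proof}
Let $u=(u_1,u_2)$ be a unit vector and $\varrho=\|(L-\iu\omega)u\|$. The real part of $\langle(L-\iu\omega)u,u\rangle$ gives $a\|u_2\|^2\leq\varrho$. With $\Sigma=\operatorname{diag}(I,-I)$, the matrix $\Sigma L$ is symmetric. So the imaginary part of $\langle(L-\iu\omega)u,\Sigma u\rangle$ gives $|\omega|\,\big|1-2\|u_2\|^2\big|\leq\varrho$. One of $\|u_2\|^2$ and $1-2\|u_2\|^2$ is at least $1/3$, and therefore
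\[
d(y)\geq\tfrac13\min\{|y|,a\dt\}.
\]
The quotient in \eqref{eq:Qhat} is then at most $3$ for $|y|\leq a\dt$. For other $y$ it is at most $3|y|_*/(\beta+|y|_*^{q+1})\leq3\beta^{-q/(q+1)}$.

For the lower bound we may assume $\beta<1$. If $Gw=\omega w$, the vector $(w,-\iu w)$ shows that $d(\dt\,\omega)\leq\kappa a\dt$. The stated eigenvalue thus gives $\widehat Q\geq\beta^{-q/(q+1)}/(2\kappa+2)$. Now apply \Cref{prop:res} and \Cref{cor:tight}.
\end{proof}

Relaxation must therefore span the damping time or the whole time interval, whichever is shorter. If $a\dt$ is bounded below, the V-cycle is scalable on every spatial mesh, however rough the damping coefficient is.

\subsection{Test case: Advection (diffusion)}\label{sec:adv}

\subsubsection{Outflow and periodic boundaries:}

Discretize $u_t+u_x=0$ on the unit interval by first-order upwinding, with $n_x=1/h\geq2$ cells and $\dt=h$. Then $Z=I-V$, where $V$ is the spatial shift. Let $q$ be odd.

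With inflow and outflow boundaries, $Z$ has the single eigenvalue $1$. Using this eigenvalue alone would predict $Q\asymp1$. However, $V$ is unitarily similar to $e^{\iu\theta}V$ for every $\theta$, so $d(y)=\smin(\sqrt{1+y^2}\,I-V)$. Since $\|V\|=1$ and $V^{n_x}=0$, this is at least $\max\{\sqrt{1+y^2}-1,\,h\}$. The vector $(1,2,\dots,n_x)$ shows that it is at most $y^2/2+\sqrt3\,h$. Thus $d(y)\asymp h+y^2$ for $|y|\leq1$, and
\[
Q\asymp\min\{N,h^{-1}\}^{1/2},\qquad \nu_1+1\asymp\min\{N,h^{-1}\}^{\frac{q+1}{2q}} .
\]

With periodic boundaries, $Z$ is normal, with eigenvalues $z=1-e^{-\iu\theta}$ for $\theta\in2\pi h\mathbb Z$, $|\theta|\leq\pi$. By \eqref{eq:F1} and \eqref{eq:F2} below, $|1-R(z)|\asymp|\theta|$ and $1-|R(z)|\asymp\theta^2$. Hence $Q\asymp1+\max_{\theta\neq0}\min\{N|\theta|,1/|\theta|\}$, and
\[
Q\asymp\min\{N,h^{-2}\}^{1/2},\qquad \nu_1+1\asymp\min\{N,h^{-2}\}^{\frac{q+1}{2q}} .
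\]
So the two problems are equally hard over one crossing time, although their eigenvalues are very different. Outflow helps only on longer intervals. Its benefit for Parareal is discussed in \cite{GOR}.

\subsubsection{General flows:}

Let $\mathbf b$ be a bounded, real, divergence-free velocity field on a bounded domain. Let $V_h\subset H_0^1$ be finite-dimensional spaces that become dense as $h\to0$. For $0<\alpha\leq1$, define $L$ on $V_h$ by
\[
\langle Lu,w\rangle=\alpha\langle\nabla u,\nabla w\rangle+\langle\mathbf b\cdot\nabla u,w\rangle .
\]
Call $w\in H_0^1\setminus\{0\}$ an \emph{oscillating mode} if $\mathbf b\cdot\nabla w=\iu\omega w$ for some real $\omega\neq0$. The role of $H^1$ eigenfunctions, and the compactness argument below, come from the theory of enhanced dissipation \cite{CKRZ}.

\begin{proposition}\label{prop:flow}
Let the scheme satisfy Assumption~\ref{ass}, and allow constants to depend on $\mathbf b$ and the domain. Then $Q\leq C/\alpha$. If the flow has no oscillating mode, then $\alpha Q\to0$ as $\alpha,h\to0$, uniformly in $\dt$ and $N$. If it has one, then $Q\geq c/\alpha$ whenever $\dt^{\,s}\leq\alpha$, $T\geq1/\alpha$, and $h$ is small enough depending on $\alpha$.
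\end{proposition}
\begin{proof}
We have $\widehat Q\leq1+\sup_\omega|\omega|/\smin(L-\iu\omega I)$. For a unit vector $u$ and $\varrho=\|(L-\iu\omega)u\|$, real and imaginary parts give
\begin{equation}\label{eq:flow}
c\alpha\leq\alpha\|\nabla u\|^2\leq\varrho,\qquad |\omega|\leq\varrho+\|\mathbf b\|_\infty\sqrt{\varrho/\alpha},
\end{equation}
where the first inequality is Poincar\'e's. Hence $|\omega|/\varrho\leq C/\alpha$.

Suppose $\alpha|\omega|/\varrho$ stays bounded below along a sequence with $\alpha,h\to0$. By \eqref{eq:flow}, $\varrho/\alpha$ and $\|\nabla u\|$ are bounded, and $|\omega|$ is bounded above and away from zero. Along a subsequence, $\omega\to\omega_*\neq0$, and $u\to w$ weakly in $H_0^1$ and strongly in $L^2$, so $\|w\|=1$. Test $(L-\iu\omega)u$ with $\phi_h\in V_h$ converging to an arbitrary $\phi\in H_0^1$. The limit is $\mathbf b\cdot\nabla w=\iu\omega_*w$, so $w$ is an oscillating mode.

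Conversely, let $w$ be an oscillating mode with frequency $\omega$. For small $h$ there is a unit vector $w_h\in V_h$ with $\|\nabla w_h\|\leq C$ and $\|(\mathbf b\cdot\nabla-\iu\omega)w_h\|\leq\alpha$. Set $u=(L-\iu\omega)^{-1}w_h$. Then $\alpha\|\nabla u\|^2\leq\|u\|$. Since $\mathbf b\cdot\nabla-\iu\omega$ is skew,
\[
1=\langle(L-\iu\omega)u,w_h\rangle\leq C\sqrt{\alpha\|u\|}+\alpha\|u\| .
\]
Therefore $\smin(L-\iu\omega I)\leq C\alpha$. For small $\alpha$ we have $\dt|\omega|\leq1$, and \eqref{eq:Qhat} at $y=\dt\,\omega$ gives $\widehat Q\geq c/\alpha$. For the remaining $\alpha$ it is enough that $Q\geq1$.
\end{proof}

Rigid rotation about an interior point has the oscillating modes $\chi(|\mathbf x|)(x_1+\iu x_2)$, for smooth cutoffs $\chi$. It is therefore as hard as a flow can be, with $\nu_1+1\asymp\alpha^{-1-1/q}$ for odd $q$ in the stated regime. A circular flow on a disk whose angular velocity is strictly monotone in the radius has no oscillating mode, as a Fourier expansion in the angle shows. It also recirculates, but it needs asymptotically less relaxation.

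\section{Conclusion}\label{sec:conc}

For linear, time-independent dissipative problems and strictly damping L-stable schemes, the Ritt constant of the fine-grid operator decides whether the rediscretized MGRIT V-cycle is scalable. For odd order it also determines the required relaxation up to constants. The criterion needs no eigenvectors, and it passes to the continuous problem, where it forces analyticity.

The results have limits. The constants are not evaluated, so we do not determine when FCF-relaxation itself is enough. For even order, the exponents in the upper and lower bounds differ. The lower bound \eqref{eq:lower1} weakens exponentially with the number of cycles. The lower bounds do not cover F- or W-cycles, Krylov acceleration, or specially designed coarse operators such as those of \cite{DFFKM}.

\section{Appendix: Proofs}\label{sec:proofs}

Write $z=x+\iu y$. For $x\geq0$, Assumption~\ref{ass} gives
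\begin{gather}
1-|R(z)|\asymp\min\{1,\,x+|z|^{s+1}\},\label{eq:F1}\\
|1-R(z)|\asymp|z|_*,\qquad |R(z)|\leq\frac{C}{1+|z|},\qquad |R'(z)|\leq C,\label{eq:F2}\\
|R(z)^k-R(kz)|\leq C\min\{|z|^{q+1},|z|^{-1}\}.\label{eq:F3}
\end{gather}
For \eqref{eq:F1}, note that $-\log|R|$ is smooth near $0$, has $x$-derivative $1$ there, and is comparable to $|y|^{s+1}$ on the imaginary axis. Away from $0$, compactness gives $|R|\leq1-c$. The other estimates follow from the order of the scheme and $R(\infty)=0$.

Define the region
\[
\Omega=\{x+\iu y:\ x\geq d(y)/2\}.
\]
Its points satisfy
\begin{equation}\label{eq:Omega}
x+|z|_*^{s+1}+1/N\geq\frac{|z|_*}{3\widehat Q}.
\end{equation}
This is clear for $|z|\geq1$. For $|z|<1$, the left side is at least $x$, and by \eqref{eq:Qhat} it is at least $|y|/(2\widehat Q)$.

The first lemma transfers scalar bounds on $\Omega$ to the operator $Z$. It is related to the quantitative Gearhart--Pr\"uss theorem \cite{Wei} and to the functional calculus of Ritt operators \cite{LeM}. The factorization in its proof is that of the characteristic function of a contraction \cite{SNF}.

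\begin{lemma}\label{lem:contour}
There is an absolute constant $K$ such that $\|g(Z)\|\leq K\sup_\Omega|g|$ for every accretive $Z$ and every rational $g$ bounded on the right half plane.
\end{lemma}
\begin{proof}
Replacing $Z$ by $Z+\epsilon I$ increases $d$ and shrinks $\Omega$. By continuity we may therefore assume $Z+Z^*>0$, so that $d>0$. The function $d$ is $1$-Lipschitz. Let $\Gamma$ be the curve $\sigma(y)=d(y)/2+\iu y$, oriented upward. An eigenvalue $x+\iu y$ of $Z$ has $x\geq d(y)$, so it lies in the interior of $\Omega$. The kernel
\[
\mathcal K(\sigma)=(Z-\sigma)^{-1}+(Z^*+\sigma)^{-1}
\]
is $O(|\sigma|^{-2})$ at infinity, and its second term is holomorphic on $\Omega$. By the residue theorem,
\begin{equation}\label{eq:cauchy}
g(Z)=\frac1{2\pi\iu}\int_\Gamma g(\sigma)\mathcal K(\sigma)\,d\sigma .
\end{equation}

Fix $\sigma=x+\iu y\in\Gamma$, and set $B=(Z-\sigma)(Z+\bar\sigma)^{-1}$ and $W=(Z+Z^*)^{1/2}$. Direct multiplication gives
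\begin{align*}
I-B^*B&=2x\,(Z^*+\sigma)^{-1}W^2(Z+\bar\sigma)^{-1},\\
I-BB^*&=2x\,(Z+\bar\sigma)^{-1}W^2(Z^*+\sigma)^{-1}.
\end{align*}
Since $\smin(Z-\sigma)\geq d(y)-x=x$, the inverse $B^{-1}=I+2x(Z-\sigma)^{-1}$ has norm at most $3$. Using $B(I-B^*B)^{1/2}=(I-BB^*)^{1/2}B$, we get
\[
2x\,\mathcal K(\sigma)=B^{-1}-B^*=(I-B^*B)^{1/2}B^{-1}(I-BB^*)^{1/2}.
\]
Hence, for all vectors $u$ and $v$,
\begin{equation}\label{eq:kernel}
|\langle\mathcal K(\sigma)u,v\rangle|\leq3\,\|W(Z^*+\sigma)^{-1}u\|\,\|W(Z+\bar\sigma)^{-1}v\| .
\end{equation}

The function $U(\sigma)=W(Z^*+\sigma)^{-1}u$ is the Laplace transform of $We^{-tZ^*}u$. Since $\frac{d}{dt}\|e^{-tZ^*}u\|^2=-\|We^{-tZ^*}u\|^2$, Plancherel's theorem gives $\int\|U(\iu y)\|^2dy=2\pi\|u\|^2$. In the right half plane, $U$ is the Poisson integral of its boundary values. So $\sup_{x>0}\|U(x+\iu y)\|$ is at most the Hardy--Littlewood maximal function of $\|U(\iu\,\cdot)\|$ at $y$. The $L^2$ maximal theorem \cite[Chapter I]{Gar} now bounds $\int\|U(\sigma(y))\|^2dy$ by an absolute constant times $\|u\|^2$. The same argument applies to the last factor in \eqref{eq:kernel}. Insert \eqref{eq:kernel} in \eqref{eq:cauchy}, and use $|d\sigma|\leq2\,dy$ and the Cauchy--Schwarz inequality.
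\end{proof}

The second lemma extracts a long-lived oscillation.

\begin{lemma}\label{lem:mode}
There is a constant $C_0$ with the following property. If $\widehat Q\geq C_0$, then there are a unit vector $v$, a number $\zeta$ with $|\zeta|=1$, and an integer $1\leq n\leq N$ such that
\begin{equation}\label{eq:mode}
n\|(\Phi-\zeta)v\|\leq\tfrac14,\qquad n|1-\zeta|\geq c\,\widehat Q .
\end{equation}
In particular, $\|\Phi^jv-\zeta^jv\|\leq\frac14$ for $0\leq j\leq n$.
\end{lemma}
\begin{proof}
Choose $y$ such that $\eta=d(y)+|y|_*^{s+1}+1/N$ satisfies $|y|_*/\eta\geq\widehat Q/2$. Choose a unit vector $v$ with $\|(Z-\iu y)v\|=d(y)$, and write $R(\iu y)=\zeta|R(\iu y)|$. By \eqref{eq:F2}, the divided difference $(R(z)-R(\iu y))/(z-\iu y)$ is bounded by $C$ on the right half plane. So \eqref{eq:vN} gives $\|(\Phi-R(\iu y))v\|\leq Cd(y)$. With \eqref{eq:F1}, there is $C_1\geq1$ such that
\[
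\|(\Phi-\zeta)v\|\leq C_1\eta,\qquad |\zeta-R(\iu y)|\leq C_1\eta .
\]
Let $n=\lfloor1/(4C_1\eta)\rfloor$. Then $n\leq N$. Since $\eta\leq2/\widehat Q$, for large $C_0$ we have $n\geq1$ and $n\geq1/(8C_1\eta)$. By \eqref{eq:F2}, $n|1-\zeta|\geq c\,n|y|_*-\frac14$. This gives \eqref{eq:mode} if $C_0$ is large. The last claim follows by telescoping, because $\|\Phi\|\leq1$.
\end{proof}

\begin{proof}[of \Cref{prop:res}]
For $z\in\Omega$, the estimates \eqref{eq:F1}, \eqref{eq:F2} and \eqref{eq:Omega} give $|1-R(z)|\leq C\widehat Q\,(1-|R(z)|+1/N)$. Since $na^{n-1}(1-a)\leq1$ for $0\leq a\leq1$, we get $n|R(z)|^{n-1}|1-R(z)|\leq C\widehat Q$ for $n\leq N$. \Cref{lem:contour} then gives $Q\leq C\widehat Q$.

For the reverse inequality we may assume $\widehat Q\geq C_0$. With $v$, $\zeta$ and $n$ from \Cref{lem:mode},
\[
Q\geq n\|\Phi^{n-1}(I-\Phi)v\|\geq\tfrac34\,n|1-\zeta|-\tfrac14 .
\]
Together with $Q\geq1$, this gives $\widehat Q\leq CQ$.
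\end{proof}

The third lemma treats the scalar V-cycle, in which $Z$ is replaced by a number $z$. On level $\ell$ we use the weighted norm $\max_ne^{-k^\ell n/N}|u_n|$. On level $0$ it is within a factor $e$ of the maximum norm. Let $\mu_\ell$ and $\gamma_\ell$ be the induced norms of $M_\ell(z)$ and $\E_\ell(z)$.

\begin{lemma}\label{lem:scalar}
For $z\neq0$ with $\Real z\geq0$,
\begin{equation}\label{eq:scalar1}
|z|_*\,\mu_0\leq C(\nu+1)^{\frac s{s+1}},\qquad \gamma_0\leq C(\nu+1)^{\frac{s-q}{s+1}} .
\end{equation}
If in addition $z\in\Omega$, then
\begin{equation}\label{eq:scalar2}
\gamma_0\leq C\,\widehat Q^{\,q+1}(\nu+1)^{-q}.
\end{equation}
\end{lemma}
\begin{proof}
Set
\[
z_\ell=k^\ell z,\qquad a_\ell=e^{-k^\ell/N}|R(z_\ell)|,\qquad \kappa_\ell=1+a_\ell+\dots+a_\ell^{k-1}.
\]

\emph{Recursions.} By \eqref{eq:Mrec},
\[
\mu_\ell\leq\max_{k\nu\leq t<k(\nu+1)}\left(\frac{1-a_\ell^t}{1-a_\ell}+a_\ell^t\,\kappa_\ell\,\mu_{\ell+1}\right).
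\]
The expression in parentheses is a convex combination of $1/(1-a_\ell)$ and $\kappa_\ell\mu_{\ell+1}$, and its first term is at most $t$. Thus
\begin{equation}\label{eq:murec}
\mu_\ell\leq\max\left\{\frac1{1-a_\ell},\,\kappa_\ell\mu_{\ell+1}\right\},\qquad \mu_\ell\leq k(\nu+1)+k\mu_{\ell+1}.
\end{equation}
On the coarsest level, $\mu_m\leq\min\{k,1/(1-a_m)\}$.

We use $\kappa_i\leq k$ on levels with $|z_i|<1$. On the other levels we use $\kappa_i\leq1+C/|z_i|$, from \eqref{eq:F2}, and the product of these factors is bounded. Hence $\kappa_\ell\cdots\kappa_{j-1}\leq C|z_j|_*/|z_\ell|_*$ for $j\geq\ell$. The first recursion in \eqref{eq:murec} now gives
\begin{equation}\label{eq:mu}
\mu_\ell\leq\frac C{|z_\ell|_*}\,\max_{\ell\leq j\leq m}\frac{|z_j|_*}{1-a_j}.
\end{equation}

The operators $P_\ell$, $J_\ell$ and $S$ have norm at most one. So \eqref{eq:Erec} gives
\[
\gamma_0\leq\sum_{\ell<m}a_\ell^{k\nu}\,\mu_{\ell+1}\,|R(z_\ell)^k-R(z_{\ell+1})| .
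\]
If $|z_\ell|>1$, then $a_\ell\leq1-c$, and $\mu_{\ell+1}\leq C$ by \eqref{eq:mu}. By \eqref{eq:F3}, these levels together contribute at most $C(1-c)^\nu\leq C(\nu+1)^{-q}$. On the remaining levels we use $a_\ell^{k\nu}\leq e\cdot e^{-(\nu+1)(1-a_\ell)}$ and \eqref{eq:F3}. This yields
\begin{equation}\label{eq:gamma}
\gamma_0\leq\frac C{(\nu+1)^q}+C\sum_{\ell<m,\ |z_\ell|\leq1}\mu_{\ell+1}\,|z_\ell|^{q+1}e^{-(\nu+1)(1-a_\ell)} .
\end{equation}
We will also use that, for fixed $b\geq1$, the sum $\sum_{\ell\in\mathbb Z}(k^\ell t)^qe^{-c(k^\ell t)^b}$ is bounded uniformly in $t>0$.

\emph{Proof of \eqref{eq:scalar2}.} By \eqref{eq:F1} and \eqref{eq:Omega},
\[
1-a_j\geq c\min\{1,\,k^j(x+|z|^{s+1}+1/N)\}\geq c\,|z_j|_*/\widehat Q
\]
when $|z_j|\leq1$, and $1-a_j\geq c$ otherwise. So \eqref{eq:mu} gives $\mu_\ell\leq C\widehat Q/|z_\ell|_*$. The sum in \eqref{eq:gamma} is therefore at most
\[
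C\widehat Q\sum_\ell|z_\ell|^qe^{-c(\nu+1)|z_\ell|/\widehat Q}\leq C\,\widehat Q^{\,q+1}(\nu+1)^{-q}.
\]

\emph{Proof of \eqref{eq:scalar1}.} Let $\theta=(\nu+1)^{-1/(s+1)}$. We claim that on every level,
\begin{equation}\label{eq:smooth}
\mu_\ell\leq C\theta^{-s}/|z_\ell|_* .
\end{equation}
By \eqref{eq:F1}, $1-a_j\geq c|z_j|_*^{s+1}$. So \eqref{eq:mu} gives $\mu_\ell\leq C|z_\ell|_*^{-(s+1)}$, which proves \eqref{eq:smooth} when $|z_\ell|\geq\theta$.

If $|z_\ell|<\theta$, let $j$ be the first level with $|z_j|\geq\theta$, or $j=m$ if there is none. In both cases $\mu_j\leq C(\nu+1)$ and $k^{j-\ell}\leq k\theta/|z_\ell|$. The second recursion in \eqref{eq:murec} gives
\[
\mu_\ell\leq k^{j-\ell}\big(\mu_j+2(\nu+1)\big)\leq C\theta(\nu+1)/|z_\ell|=C\theta^{-s}/|z_\ell| .
\]
This proves \eqref{eq:smooth}, and with it the first bound in \eqref{eq:scalar1}. Finally, by \eqref{eq:smooth}, the sum in \eqref{eq:gamma} is at most
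\[
C\theta^{-s}\sum_\ell|z_\ell|^qe^{-c(|z_\ell|/\theta)^{s+1}}\leq C\theta^{q-s},
\]
which is the second bound.
\end{proof}

\begin{proof}[of \Cref{th:main}]
Every block of $A^{-1}$, $M$ and $\E$ is a polynomial in $\Phi_0,\dots,\Phi_m$. It therefore equals $g(Z)$, where $g$ is the corresponding entry of the scalar matrix, a rational function bounded on the right half plane. In particular, all blocks commute. Bounds on $g(z)$ for $z\neq0$ extend to $z=0$ by continuity.

\emph{Part (i).} Each column of $A(z)^{-1}$ has weighted norm at most one. So each entry of $\E(z)^pA(z)^{-1}$ has modulus at most $e\,\gamma_0^p$. By \eqref{eq:scalar2} and \Cref{lem:contour},
\[
\varepsilon_p\leq eK\big(C\widehat Q^{\,q+1}(\nu+1)^{-q}\big)^p .
\]
Since $p\geq1$, \Cref{prop:res} gives \eqref{eq:upper}.

\emph{Part (ii).} Both inequalities are trivial when $\widehat Q<C_0$, so take $v$, $\zeta$ and $n$ from \Cref{lem:mode}. The first $p$ cycles, started from zero, apply the matrix
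\[
X=A^{-1}-\E^pA^{-1}=\sum_{j=0}^{p-1}\E^jM .
\]
Let $\mathbf c$ be the scalar sequence with $c_j=\zeta^j$ for $0\leq j<n$ and $c_j=0$ otherwise. Define
\[
Y=\sum_{j<n}\zeta^jX_{n-1,j}.
\]
The corresponding sum for $A^{-1}$ is $\sum_{j<n}\zeta^j\Phi^{n-1-j}$. By \Cref{lem:mode}, it maps $v$ to within $n/4$ of $n\zeta^{n-1}v$. Every block of $\E^pA^{-1}$ has norm at most $1/2$. Hence
\[
\|Yv\|\geq n/4,\qquad \|Y\|\leq3n/2 .
\]
Apply $Y$ to the identity $(1-\zeta)v=(I-\Phi)v+(\Phi-\zeta)v$ and use \eqref{eq:mode}. This gives
\begin{equation}\label{eq:key}
c\,\widehat Q\leq\tfrac n4|1-\zeta|\leq\|Y(I-\Phi)v\|+\tfrac38 .
\end{equation}

We bound the right side in two ways. First, $Y(I-\Phi)=g(Z)$, where $g(z)$ is entry $n-1$ of the vector
\[
\sum_{j<p}\E(z)^j\,(1-R(z))M(z)\,\mathbf c .
\]
By \eqref{eq:F2} and \eqref{eq:scalar1},
\[
|g(z)|\leq C(\nu+1)^{\frac s{s+1}}\sum_{j<p}\Big(C(\nu+1)^{\frac{s-q}{s+1}}\Big)^j
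\]
on the whole right half plane. Then \eqref{eq:vN}, \eqref{eq:key} and \Cref{prop:res} give \eqref{eq:lower1}.

Second, let $\mathbf w=M\mathbf f$, where $f_j=c_j(I-\Phi)v$. Each component of $\mathbf w$ has the form $g(Z)v$, where $g(z)$ is an entry of $(1-R(z))M(z)\mathbf c$. By \eqref{eq:F2}, \eqref{eq:scalar1} and \eqref{eq:vN}, its norm is at most $C(\nu+1)^{s/(s+1)}$. Since $Y(I-\Phi)v=\sum_{j<p}(\E^j\mathbf w)_{n-1}$, inequality \eqref{eq:key} and \Cref{prop:res} give \eqref{eq:lower2}.
\end{proof}

\end{document}
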